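# Worst-Case Analysis of Cardinality-Restricted Black-Box Algorithms for a Location Problem

Claude

*Autonomous unpublished manuscript*

We study algorithms for the location problem $\max\{z(S): |S|=K\}$ that see the non-negative $m\times n$ data matrix only through values $z(S)$. Cornuejols, Nemhauser and Wolsey showed, using exponentially many rows, that exact solution can take $\binom nK-1$ values. We show that if only feasible sets are evaluated, the same bound holds for $n\times n$ matrices with entries of $O(n\log n)$ bits. More generally, let an algorithm evaluate sets of $r$ consecutive cardinalities including $K$, where $r$ is fixed. For $K\le n/2$, the number of values needed for exact solution jumps from polynomial in $n$ to exponential in $K$ as $m$ goes from $(1-\delta)\binom Kr$ to $(1+\delta)\binom Kr$, for any fixed $\delta>0$. For 0-1 matrices with $K=\lfloor n/2\rfloor$ and $n^{r+2}\le m\le 2^{\sqrt n}$, this number is $n^{\Theta(\log m)}$. All bounds count function values, not running time.

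---

In [5] Cornuejols, Nemhauser and Wolsey asked how well a location problem can be solved from objective values alone. Let $C=(c_{ij})$ be a non-negative matrix with $m$ rows and with columns indexed by $N=\{1,\dots,n\}$. Put

$$z(S)=\sum_{i=1}^m\max_{j\in S}c_{ij},\qquad z(\emptyset)=0. \tag{1}$$

For an integer $K$ with $1\le K<n$, the problem is

$$\max\{z(S): S\subseteq N,\ |S|=K\}. \tag{2}$$

Theorem 1 of [5] says that a *black-box algorithm*, one that has access only to values of $z$, may need $\binom nK-1$ of them. The proof uses exponentially many rows, and the case of polynomial $m$ was left open.

If arbitrary sets may be evaluated, that case is settled by a theorem of Chakrabarty and Huang [2], which implies that $O(mn^2)$ values determine $z$. Their method uses sets of widely varying cardinalities. However, the interchange algorithm, like any search among feasible solutions, evaluates only sets of cardinality $K$. This paper shows that the answer is very different for algorithms that use only a few cardinalities.

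Section 1 gives two lower bounds for such algorithms. With $r\le n/2$ cardinalities, the full bound $\binom nK-1$ holds for matrices with $\binom nr$ rows. With a fixed number of consecutive cardinalities, a bound of $n^{\Omega(\log n)}$ holds for 0-1 matrices of polynomial size. The other two sections show that, for a fixed number of consecutive cardinalities, these examples are essentially best possible. Section 2 determines, to within a factor $1+o(1)$, the number of rows at which exponential behavior in $K\le n/2$ begins. Section 3 matches the bound for 0-1 matrices up to a constant in the exponent.

The lower bounds concern exact solution, and the upper bounds allow unlimited computation between evaluations. Within these limits the results have a practical reading: even when the matrix is small, evaluating infeasible solutions can reduce the number of evaluations exponentially.

## 1. EXHAUSTIVE SEARCH ON MATRICES WITH FEW ROWS

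Let $\mathcal K$ be a set of integers containing $K$. A *$\mathcal K$-algorithm* is given $m$, $n$ and $K$, and may adaptively request $z(S)$ whenever $|S|\in\mathcal K$. Algorithms are deterministic unless stated otherwise. A *window of width $r$* is a set of $r$ consecutive integers containing $K$.

Two of the three algorithms described in [5] use only a few cardinalities. Interchange is a $\{K\}$-algorithm. Constraint generation, when its inequalities are generated at feasible integer points, is a $\{K,K+1,n-1,n\}$-algorithm.

Most earlier work on these problems concerns approximation. The greedy algorithm attains the ratio $1-1/e$ [4]. This is optimal for nondecreasing submodular functions with polynomially many values [8], and for (2) in polynomial time unless P = NP [6].

The closest model is that of Feige and Tennenholtz [7], who studied $\{K\}$-algorithms under the name of uniform size queries. They showed that the best ratio with polynomially many values is $1/2$ for nondecreasing submodular functions, and that it exceeds $1/2$ for coverage functions. We know of no earlier superpolynomial bound on the number of values needed by $\{K\}$-algorithms on matrices of polynomial size.

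We use the standard description of $z$ by level sets. A *level set* is a nonempty set of the form $\{j:c_{ij}>\theta\}$ with $\theta\ge0$. The *weight* $w_T$ of a level set $T$ is the length of the interval of $\theta$ that gives $T$, summed over the rows. Other sets have weight zero. Then

$$z(S)=\sum_{T\cap S\ne\emptyset}w_T=z(N)-\sum_{T\subseteq N\setminus S}w_T. \tag{3}$$

The level sets lie in $m$ chains, so there are at most $mn$ of them. Conversely, non-negative weights whose support is partitioned into $m$ chains come from an $m$-row matrix: let $c_{ij}$ be the total weight of the sets in chain $i$ that contain $j$. Integer weights also come from the 0-1 matrix that has $w_T$ copies of the incidence vector of each $T$.

Let $e_T(X)=1$ if $T\subseteq X$, and $e_T(X)=0$ otherwise. Every set function $f$ has a unique expansion $f=\sum_T f_Te_T$. The *coefficient* $f_T$ depends only on the values of $f$ on subsets of $T$. If $\phi$ is a polynomial and $\partial\phi(u)=\phi(u+1)-\phi(u)$, Newton's formula gives

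$$\phi(|X|)\,e_U(X)=\sum_{T\supseteq U}\partial^{|T|-|U|}\phi(|U|)\;e_T(X). \tag{4}$$

Only sets with $|T|\le|U|+\deg\phi$ occur on the right.

We now give the construction. Write $N_i=\{1,\dots,i\}$. Choose $p$ with $K<p\le n$, and put $t=p-K$. Let $L$ be a set of $r$ integers that contains $p-k$ for every $k\in\mathcal K$ with $k\le p$. In particular $t\in L$. Define the polynomials

$$\omega(u)=\prod_{l\in L}(u-l),\qquad \lambda(u)=\pm\frac{\omega(u)}{u-t},$$

with the sign chosen so that $\lambda(t)>0$. For integers $q$ and $q_U$, to be chosen later, and for $X\subseteq N_p$, let

$$h(X)=q\sum_{k=0}^{r-1}\binom{|X|}{k}+\omega(|X|)\sum_{U\subsetneq N_t}q_Ue_U(X)-\lambda(|X|)\,e_{N_t}(X). \tag{5}$$

Here $X$ represents the columns of $N_p$ that are not selected. The last term makes one solution better than the others, but it has negative coefficients. The middle term vanishes whenever $|X|\in L$, so it can be used to cancel them without being detected.

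Suppose that all coefficients of $h$ are non-negative and that $h_\emptyset>0$. Put $H=h(N_p)$ and $E=N\setminus N_p$. Give weight $h_T$ to $T\cup E$ for each nonempty $T\subseteq N_p$, and give additional weight $H$ to each singleton in $N_p$. We say that a matrix with these weights *realizes* $h$.

Figure 1 shows the case $p=n=6$, $K=3$, $r=1$. Here $q=7$, $q_\emptyset=2$, $q_{\{1\}}=q_{\{1,2\}}=1$, and the other $q_U$ are zero. The additional singleton weights are not needed when $p=n$ and have been omitted.

$$\begin{pmatrix}0&2&0&0&0&0\\1&0&3&0&0&0\\2&1&0&4&0&0\\2&1&0&0&4&0\\2&1&0&0&0&4\end{pmatrix}$$

*Figure 1.* The last three columns have value 12. Every other set of three columns has value 11.

**LEMMA 1.** *Let $C$ realize $h$, and permute its first $p$ columns uniformly at random. A deterministic or randomized $\mathcal K$-algorithm that uses at most $Q$ values finds an optimal solution with probability at most $(Q+1)/\binom pK$.*

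*Proof.* Before the permutation, (3) gives

$$z(S)=\begin{cases}H|S\cap N_p|+H-h_\emptyset,& S\cap E\ne\emptyset,\\ H|S|+H-h(N_p\setminus S),& S\subseteq N_p.\end{cases}$$

Let $S^*=N_p\setminus N_t$. Suppose $S\subseteq N_p$ and $|S|\in\mathcal K$. At $X=N_p\setminus S$ the middle term of (5) vanishes, and so does the last term unless $S=S^*$.

Hence there is a function $v(S)$, depending only on $|S|$ and $|S\cap N_p|$, such that $z(S)=v(S)$ for every permitted $S\ne S^*$, while $z(S^*)=v(S^*)+\lambda(t)$. A $K$-set that meets $E$ has value less than $HK$, and $z(S^*)\ge HK$. Thus $S^*$ is the unique optimal solution.

After the permutation, $v$ is unchanged and $S^*$ is a uniformly random $K$-subset of $N_p$. Fix the random choices of the algorithm and answer its first $Q$ requests by $v$. This run names at most $Q+1$ sets, counting the output. If $S^*$ is not among them, the true run is identical and fails. ∎

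Our first choice of the $q_U$ is supported on a single chain, which keeps the number of rows small.

**THEOREM 1.** *Let $K<p\le n$ and $1\le r\le p/2$, and suppose that at most $r$ members of $\mathcal K$ lie in $\{0,\dots,p\}$. A $\mathcal K$-algorithm that solves (2) for all matrices with $\binom pr$ rows needs at least $\binom pK-1$ values in the worst case. This holds even if the entries are integers of $O(rp\log p)$ bits.*

*Proof.* Choose $L\subseteq\{0,\dots,p\}$ and put $M=(2p)^r+1$. Set $q=M^{t+1}$ and $q_{N_i}=M^{t-i}$ for $0\le i<t$, and let the other $q_U$ be zero.

For $i<t$ call $M^{t-i}\omega e_{N_i}$ *term $i$* of (5), and call $-\lambda e_{N_t}$ *term $t$*. By (4), term $i$ contributes to $h_T$ only if $N_i\subseteq T$ and $|T|\le i+r$, with strict inequality when $i=t$. Since $|\omega|,|\lambda|\le p^r$ on $[0,p]$, its contribution has absolute value at most $(M-1)M^{t-i}$.

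Case 1 ($|T|<r$). The first sum in (5) contributes $M^{t+1}$. Terms $0,\dots,t$ together contribute at most $M^{t+1}-1$ in absolute value. So $h_T>0$.

Case 2 ($|T|\ge r$). Put $i_0=|T|-r$. If no term contributes, then $h_T=0$. Otherwise $i_0<t$ and $N_{i_0}\subseteq T$. The terms before $i_0$ contribute nothing, and term $i_0$ contributes $r!\,M^{t-i_0}$. The later terms together contribute at most $M^{t-i_0}-1$ in absolute value. So $h_T>0$.

It remains to count chains. A set in Case 2 with $h_T>0$ has the form $N_{i_0}\cup B$, where $B$ consists of its $r$ largest elements. For each $r$-set $B$, these sets form a chain that begins at $B$.

For $k<r\le p/2$, Hall's theorem matches the $k$-subsets of $N_p$ to distinct $(k+1)$-subsets containing them. So the sets of cardinality at most $r$ can be partitioned into chains, each ending in an $r$-set. Joining the two kinds of chains covers the support of $h$ by $\binom pr$ chains.

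Now delete the empty set, add $E$ to every remaining set, and insert each singleton $\{j\}\subseteq N_p$ below $\{j\}\cup E$. This does not increase the number of chains. Thus $h$ is realized by a matrix with $\binom pr$ rows. Its entries are integers at most $2H$, and $\log H=O(rp\log p)$. Apply Lemma 1. ∎

With $r=1$ and $p=n$, Theorem 1 says that a search among feasible solutions needs $\binom nK-1$ values on square matrices. With $r=2$ and $p=n-2$, it applies to the constraint generation algorithms mentioned above.

Our second choice spreads the $q_U$ over all proper subsets of $N_t$. This uses more chains but much smaller weights.

**THEOREM 2.** *For each $r$ there is a constant $c\ge2$ with the following property. Let $t\ge r$ and $p=K+t\le n$, and suppose that the members of $\mathcal K$ not exceeding $p$ lie in a window of width $r$. A $\mathcal K$-algorithm that solves (2) for all 0-1 matrices with at most $n^{r+1}c^t$ rows needs at least $\binom{K+t}{t}-1$ values in the worst case.*

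*Proof.* We can take $L$ to be $r$ consecutive integers containing $t$, so that $L\subseteq[0,2t]$. Let $0\le i\le t$ and $0\le k\le r$. A $k$th difference at $i$ equals the $k$th derivative at some point of $[i,i+k]\subseteq[0,2t]$. Hence

$$|\partial^k\omega(i)|,\ |\partial^k\lambda(i)|\le r!\,(2t)^{r-k}. \tag{6}$$

Define $b_t=1$ and $b_i=\lceil 4rt/(i+1)\rceil\, b_{i+1}$ for $0\le i<t$. Set $q_U=b_{|U|}$ and $q=r!\,(4t)^rb_0+1$.

Fix $T\subseteq N_p$ and put $a=|T\cap N_t|$. By (4), the last two terms of (5) contribute

$$\sum_{i=0}^a b_i\binom ai d_i \tag{7}$$

to $h_T$, where $d_i=\partial^{|T|-i}\omega(i)$ for $i<t$ and $d_t=-\partial^{|T|-t}\lambda(t)$.

Case 1 ($|T|<r$). By (6), the sum (7) has absolute value at most $2^rb_0\,r!\,(2t)^r<q$. So $h_T>0$.

Case 2 ($|T|\ge r$). Put $i_0=|T|-r$. The summands with $i<i_0$ vanish. If $i_0>a$ or $i_0=t$, all summands vanish and $h_T=0$. Otherwise $d_{i_0}=r!$. For $i_0\le i<a$ we have $a-i\le r$, so

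$$\frac{b_{i+1}\binom a{i+1}}{b_i\binom ai}\le\frac{i+1}{4rt}\cdot\frac{a-i}{i+1}\le\frac1{4t}.$$

By (6), $|d_{i_0+j}|\le r!\,(2t)^j$. Therefore summand $i_0+j$ is at most $2^{-j}$ times summand $i_0$ in absolute value, and $h_T>0$.

Finally, $b_0\le(5rt)^t/t!\le(14r)^t$, and

$$H\le q\,r\,p^{r-1}+2^tb_0\,p^r+p^{r-1}.$$

So $h$ is realized by a 0-1 matrix with at most $(p+1)H\le n^{r+1}c^t$ rows, where $c$ depends only on $r$. Apply Lemma 1. ∎

By Lemma 1, both theorems extend to randomized algorithms with constant success probability, at the cost of a constant factor in the binomial coefficient.

## 2. THE THRESHOLD NUMBER OF ROWS

For $p$ slightly larger than $K$, Theorem 1 uses slightly more than $\binom Kr$ rows. We will show that with slightly fewer rows, a window of width $r$ permits a polynomial number of values. From now on logarithms are to base 2.

The first lemma says that a function with few terms cannot vanish on many top levels of the lattice of subsets. The case $J=0$ is a familiar fact in sparse interpolation; see [3] and [9].

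**LEMMA 2.** *Let $f(X)=\sum_{a=1}^s\phi_a(|X|)\,e_{T_a}(X)$ for $X\subseteq D$, where $T_a\subseteq D$ and each $\phi_a$ is a polynomial of degree at most $J$. If $f(X)=0$ whenever $|D\setminus X|\le2\log s+3J$, then $f$ is identically zero.*

*Proof.* Otherwise choose a minimal $Y\subseteq D$ with $f(D\setminus Y)\ne0$, and put $y=|Y|$. The function $V\mapsto f((D\setminus Y)\cup V)$ on subsets of $Y$ is nonzero only at $V=\emptyset$. It is therefore a nonzero multiple of $\sum_{U\subseteq Y}(-1)^{|U|}e_U$, and has $2^y$ nonzero coefficients.

By (4), each of the $s$ terms accounts for at most

$$\sum_{k\le J}\binom yk\le4^J(5/4)^y$$

of these coefficients. Thus $(8/5)^y\le s4^J$. Since $\log(8/5)>2/3$, we get $y\le2\log s+3J$, a contradiction. ∎

The next lemma adapts the column-by-column refinement of [2].

**LEMMA 3.** *Let $0\le k\le K$ and $\ell=\lceil2\log(2mn+2)\rceil$. Problem (2) can be solved with $O(m^2n^3)$ values $z(S)$, all with $k\le|S|\le k+\ell$.*

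*Proof.* We first show how to find all level sets disjoint from a given $k$-set $S_0$, together with their weights. Put $D=N\setminus S_0$. For $\emptyset\ne U\subseteq V\subseteq D$, let $w^V_U$ be the total weight of the level sets $T\subseteq D$ with $T\cap V=U$. For $A\subseteq V$,

$$z(S_0\cup A)-z(S_0)=\sum_U w_U^V\,\bigl(1-e_U(V\setminus A)\bigr). \tag{8}$$

Enlarge $V$ from $\emptyset$ to $D$ one column at a time. When column $j$ is added, $w^V_U$ can be positive only if $U=\{j\}$ or if $U\setminus\{j\}$ had positive weight at the previous step. This leaves at most $2mn+1$ unknowns.

By Lemma 2 with $J=0$ and $s\le2mn+2$, the equations (8) with $|A|\le\ell$ have full column rank in these unknowns. So at most $2mn+1$ of the equations determine them. The whole procedure uses $O(mn^2)$ values.

To solve (2), keep a list of known level sets, initially empty. Choose a $K$-set $S$ that minimizes the weight of the known level sets disjoint from it. Apply the procedure to a $k$-set $S_0\subseteq S$. If no new level set is found, the true weight missed by $S$ equals its known missed weight, and $S$ is optimal by (3). Otherwise enlarge the list and repeat. There are at most $mn+1$ repetitions. ∎

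Thus $\ell+1$ consecutive cardinalities always suffice. When $m$ is small enough, we can obtain the missing cardinalities by extrapolation.

**THEOREM 3.** *Fix $r\ge1$ and $0<\delta<1$. If $\mathcal K$ is a window of width $r$ and $m\le(1-\delta)\binom Kr$, then a $\mathcal K$-algorithm solves (2) with $n^{O(1)}$ values. The exponent depends only on $r$ and $\delta$.*

*Proof.* Let $k_1=\max\mathcal K$. By Lemma 3 with $k=K$, it suffices to compute $z(S)$ when $|S|=k_1+j$ and $1\le j\le\ell$. For an $r$-set $A\subseteq S$, inclusion-exclusion in (3) gives

$$y_A:=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}z(S\setminus B)=z(S)+(-1)^r\sum_{T\cap S=A}w_T.$$

Call $A$ *good* if the last sum is zero. The sets in one chain have at most one distinct intersection with $S$ of cardinality $r$. Since $m\le(1-\delta)\binom{|S|}r$, at least a fraction $\delta$ of the sets $A$ are good. Over any collection that contains a good set, $z(S)$ is the largest $y_A$ if $r$ is odd and the smallest $y_A$ if $r$ is even.

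Put $a=\lceil3/\delta\rceil$ and $b=\lceil8\ln(8a2^r)\rceil$. Define a *trial* for $S$ recursively. If $|S|\in\mathcal K$, the trial requests $z(S)$. Otherwise it draws $a$ independent uniform $r$-subsets $A$ of $S$. It estimates each required $z(S\setminus B)$ by the median of $b$ independent trials, and returns the appropriate extreme of the resulting estimates of $y_A$.

Call a direct request *sound*. Call any other trial sound if one of its sets $A$ is good and, for each median, more than half of the subtrials are sound. A sound trial returns $z(S)$. By induction and Hoeffding's inequality, a trial fails to be sound with probability at most

$$e^{-3}+a2^re^{-b/8}\le1/4.$$

A trial uses at most $(ab2^r)^\ell$ values. This is $n^{O(1)}$ because $m\le n^r$.

We remove the randomness by the counting argument of [1]. For fixed $S$ and fixed random choices, soundness depends only on the family of level sets, not on their weights. There are at most $2^{mn^2}$ such families. For each family, the probability that at most half of $8mn^2$ independent trials are sound is at most $e^{-mn^2}$. So some fixed choice of $8mn^2$ trials has a sound majority for every family, and its median is always $z(S)$. ∎

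**COROLLARY 1.** *Fix $r\ge1$ and $0<\delta<1$. Let $\mathcal K$ be a window of width $r$, and let $K\le n/2$ be sufficiently large. The number of values that a $\mathcal K$-algorithm needs to solve (2) for all non-negative $m\times n$ matrices is*

(i) $n^{O(1)}$ *if $m\le(1-\delta)\binom Kr$,*

(ii) $2^{\Omega(K)}$ *if $m\ge(1+\delta)\binom Kr$.*

*Proof.* Part (i) is Theorem 3. For (ii), fix $0<\gamma<1$ with $(1+\gamma)^r<1+\delta$, and put $p=\lfloor(1+\gamma)K\rfloor$. For large $K$ we have $\binom pr\le m$ and $\binom pK\ge2^{p-K}$. Apply Theorem 1, adding zero rows if necessary. ∎

## 3. MATRICES WITH SMALL ENTRIES

Theorem 1 uses large entries, and Theorem 2 gives only a quasi-polynomial bound when $m$ is polynomial. We now show that this difference is unavoidable.

The difficulty is that values on $K$-sets do not determine the level sets. Put $t=n-K$ and $X=N\setminus S$. As in (5), any multiple of $t-|X|$ can be added without changing these values. We will show that if such a multiple has few nonzero coefficients, then the nonzero coefficients of the multiplier must lie close to them. A random walk will turn this fact into an inequality between objective values.

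The *distance* between two sets $A$ and $B$ of equal cardinality is $|A\setminus B|$. In the next two lemmas, $F$ is a function on the subsets of $N$ with at most $s$ nonzero coefficients, $0<\eta<1$, and

$$J=\lceil\log(s/\eta)\rceil.$$

For $|X|<t$ define $P(X)=F(X)/(t-|X|)$. This defines the coefficients $P_Z$ for $|Z|<t$.

**LEMMA 4.** *Let $K\ge10J$, and suppose that $F$ vanishes on all $t$-sets within distance $5J$ of a $t$-set $D$. If $Z\subsetneq D$ and $P_Z\ne0$, then some $T$ with $F_T\ne0$ satisfies $|T\setminus Z|\le J$ and $|Z\setminus T|\le J$.*

*Proof.* Write $j(T)=|T\setminus D|$. Choose a uniform $5J$-subset $B$ of the $K$-set $N\setminus D$. If $j(T)>J$, then $T\subseteq D\cup B$ with probability at most $2^{-J-1}$. Since $s2^{-J-1}<1$, we can fix $B$ so that $j(T)\le J$ for every $T\subseteq D\cup B$ with $F_T\neq0$.

For $X\subseteq D$ put

$$f(X)=\sum_{T\subseteq D\cup B}F_T\,\frac{\binom{t-|X|}{j(T)}}{\binom{5J}{j(T)}}\;e_{T\cap D}(X). \tag{9}$$

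If $t-|X|\le5J$, then $f(X)$ is the mean of $F(X\cup B')$ over the subsets $B'\subseteq B$ of cardinality $t-|X|$. This mean is zero by hypothesis. Since $2\log s+3J\le5J$, Lemma 2 shows that $f$ is identically zero.

The terms of (9) with $j(T)=0$ add up to $F(X)$. In every other term the polynomial factor is divisible by $t-|X|$. Hence, for $X\subsetneq D$,

$$P(X)=\sum_T\phi_T(|X|)\,e_{T\cap D}(X),$$

where $\deg\phi_T<J$ and the sum is over sets $T$ with $F_T\ne0$ and $1\le j(T)\le J$. By (4), $P_Z\ne0$ implies that $Z$ is obtained from one of the sets $T\cap D$ by adding fewer than $J$ elements. ∎

**LEMMA 5.** *Suppose that $F$ vanishes on every $t$-set within distance $16J$ of any of the $t$-sets $D_1,\dots,D_k$. Then for every $t$-set $D$ there are numbers $\chi_T\in[0,1]$, $T\subseteq D$, such that*

(a) $\sum_{T\subseteq D}\chi_TF_T=0$,

(b) $\chi_T\ge1-\eta$ *whenever $T\subseteq D\cap D_i$ for some $i$.*

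*Proof.* If $D$ is within distance $16J$ of some $D_i$, take every $\chi_T=1$. So assume that $|D\setminus D_i|>16J$ for all $i$. In particular $K>16J$.

The *walk from $T$* starts at $T$ and adds the elements of $D\setminus T$ one at a time, in uniformly random order. Let $\pi(T,Z)$ be the probability that it visits $Z$, where the starting set counts as visited. Put

$$\mathcal Z=\{Z\subsetneq D: P_Z=0\},$$

and let $\chi_T$ be the probability that the walk from $T$ visits $\mathcal Z$.

(a) Comparing coefficients in $F(X)=(t-|X|)P(X)$ gives, for $Z\subsetneq D$,

$$(t-|Z|)P_Z=F_Z+\sum_{j\in Z}P_{Z\setminus\{j\}}.$$

The walk moves from $Z\setminus\{j\}$ to $Z$ with probability $1/(t-|Z|+1)$. Induction on $|Z|$ therefore gives

$$\sum_{T\subseteq Z}F_T\,\pi(T,Z)=(t-|Z|)P_Z. \tag{10}$$

Let $\beta(Z)$ be the probability that the walk from $Z$ visits no later member of $\mathcal Z$. Classifying walks by their last visit to $\mathcal Z$ gives

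$$\chi_T=\sum_{Z\in\mathcal Z}\pi(T,Z)\beta(Z).$$

Thus, by (10),

$$\sum_{T\subseteq D}\chi_TF_T=\sum_{Z\in\mathcal Z}\beta(Z)(t-|Z|)P_Z=0.$$

(b) Let $T\subseteq D\cap D_i$, so that $|D\setminus T|>16J$. Let $A$ consist of the first $3J$ elements added by the walk, and put $Z=T\cup A\subsetneq D$. Extend $Z$ to a $t$-set $D'\subseteq Z\cup D_i$. This set is within distance $3J$ of $D_i$, so Lemma 4 applies to $D'$.

If $P_Z\ne0$, there is therefore a set $T'$ with $F_{T'}\ne0$, $|T'\setminus Z|\le J$ and $|Z\setminus T'|\le J$. The set $V=T'\cap(D\setminus T)$ then satisfies $|V|\le4J$ and $|A\cap V|\ge2J$. For a fixed $V$ with $|V|\le4J$,

$$\Pr\bigl(|A\cap V|\ge2J\bigr)\le\binom{3J}{2J}\left(\frac{4J}{16J}\right)^{2J}\le8^J\,16^{-J}=2^{-J}.$$

There are at most $s$ choices of $T'$. So $Z\in\mathcal Z$ with probability at least $1-s2^{-J}\ge1-\eta$. ∎

**THEOREM 4.** *For every $0<\varepsilon<1$ there is a $\{K\}$-algorithm that uses $n^{O(\log(mn/\varepsilon))}$ values and, for every non-negative $m\times n$ matrix, finds a solution whose value is at least $1-\varepsilon$ times the optimum of (2).*

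*Proof.* Put $s=2mn+1$ and $\eta=\varepsilon/(4n)$, and define $J$ as above. Begin with any $K$-set $S_1$.

In round $k$, evaluate all $K$-sets within distance $16J$ of $S_k$. There are at most $n^{32J}$ of them. Let $v_k$ be the largest value seen so far. Then look for a $K$-set $S_{k+1}$ and a non-negative $m\times n$ matrix whose function $z'$ agrees with all values seen and satisfies

$$z'(S_{k+1})>v_k/(1-\varepsilon). \tag{11}$$

If they exist, go to round $k+1$. Otherwise return the best set seen. The true matrix agrees with all values seen, so the returned set has the required value.

We must bound the number of rounds. Every column belongs to a set evaluated in round 1. Hence

$$z(N)\le nv_1\quad\text{and}\quad z'(N)\le nv_1. \tag{12}$$

In particular, the algorithm stops at once if $v_1=0$.

Put $D_i=N\setminus S_i$. Call round $k+1$ *new* if some level set of the true matrix is contained in $D_{k+1}$ but in none of $D_1,\dots,D_k$. At most $mn$ rounds are new.

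Suppose that round $k+1$ is not new. Let $w'_T$ be the weights of the matrix chosen in (11), and put

$$F(X)=z(N\setminus X)-z'(N\setminus X).$$

By (3), $F_\emptyset=z(N)-z'(N)$ and $F_T=w'_T-w_T$ for $T\ne\emptyset$. So $F$ has at most $s$ nonzero coefficients, and it satisfies the hypothesis of Lemma 5. With $D=D_{k+1}$, part (a) gives

$$z(S_{k+1})-z'(S_{k+1})=\sum_{T\subseteq D}(1-\chi_T)F_T.$$

A summand can be negative only if $T$ is empty or is a level set of the true matrix. In either case $T$ lies in some $D_i$ with $i\le k$, so $1-\chi_T\le\eta$ by part (b). Using (11) and (12),

$$z(S_{k+1})\ge z'(S_{k+1})-\eta\bigl(z(N)+z'(N)\bigr)\ge(1+\varepsilon/2)\,v_k.$$

Since $v_k\le nv_1$ throughout, only $O(\varepsilon^{-1}\log n)$ rounds are not new. The total number of values is at most $n^{32J}\bigl(mn+O(\varepsilon^{-1}\log n)\bigr)$, which is $n^{O(\log(mn/\varepsilon))}$. ∎

**COROLLARY 2.** *Fix $r\ge1$. Let $K=\lfloor n/2\rfloor$, let $\mathcal K$ be a window of width $r$, and let $n^{r+2}\le m\le2^{\sqrt n}$. The number of values that a $\mathcal K$-algorithm needs to solve (2) for all 0-1 matrices with $m$ rows is $n^{\Theta(\log m)}$.*

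*Proof.* All values are integers at most $m$, so Theorem 4 with $\varepsilon=1/(m+1)$ finds an optimal solution. This gives the upper bound.

For the lower bound, apply Theorem 2 with $t=\lfloor\log_c(m/n^{r+1})\rfloor$. Since $m/n^{r+1}\ge m^{1/(r+2)}$, we have $t=\Omega(\log m)$. Also $t\le\sqrt n$, so $r\le t\le n-K$ for large $n$. Finally,

$$\binom{K+t}t\ge(K/t)^t=n^{\Omega(\log m)}.$$

This proves the corollary. ∎

Theorem 4 also shows that the entries in Theorem 1 must be large. An $n\times n$ matrix with integer entries of $b$ bits can be solved exactly with $n^{O(b+\log n)}$ evaluations of feasible sets. For $K=\lfloor n/2\rfloor$, any family of square integer matrices that forces exhaustive search therefore needs entries of $\Omega(n/\log n)$ bits. The matrices of Theorem 1 use $O(n\log n)$ bits.
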